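# Tight Bounds on the Link Overload of Fast Distributed Pricing Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a fast pricing method for the Network Utility Maximization (NUM) problem must overload the links. The utilities are strongly concave and are learned only from the responses to posted prices. As in the work of Beck, Nedić, Ozdaglar and Teboulle, guarantees hold on all networks and scale with the weighted distance $R$ from the initial prices to the optimal ones. The overload of each link is normalized by the corresponding weight. For $1<p\le2$, we show that the best overload guarantee of a deterministic method with dual error $O(R^2/k^p)$ is $(p+o(1))R/k$ in round $k$, and that a distributed method attains it. For $p=2$, the method of Beck et al. is thus optimal including the constant. On average over time, or over a shared random seed, the largest overload can be reduced to $O(R/k^{3/2})$. We prove that this order is optimal among randomized distributed methods with dual error $O(R^2/k^2)$, and that the exponent $3/2$ remains optimal among those with dual error $o(R^2/k)$.

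## 1 Introduction

Prices allow a network to share its capacity among users whose preferences it does not know. In the *Network Utility Maximization* (NUM) model [7, 11], each link posts a price, each source chooses its rate according to the total price of its route, and the links revise their prices after seeing the traffic. Every evaluation of the dual gradient is therefore an experiment on the running network. When a price is too low, the excess traffic is actually sent.

Beck, Nedić, Ozdaglar and Teboulle [3] showed that, for strongly concave utilities, Nesterov's method [13, 4] can be applied to the dual with stepsizes that each link computes locally. The dual error is then $O(1/k^2)$, and they deduced $O(1/k)$ bounds on the error in the rates and on the violation of the capacity constraints. For general linearly constrained problems, the order of the first of these primal bounds is optimal among first-order methods [15]. The second appears to leave much room, since a weighted average of past rates violates the constraints by only $O(1/k^2)$ [12, 16]. In such an average, however, excess traffic in one round is cancelled by idle capacity in another. At the other extreme, Turan and Alizadeh [20] gave a slower method that never overloads a link, and asked whether it has an accelerated version.

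In this paper we find how far the overload bound of [3] can be improved for the traffic that is actually sent. We keep the form of the guarantees in [3]: they hold on every instance and scale with the weighted distance $R$ from the initial prices to the dual optimal set. We measure the largest overload over the links, normalized by the weights that define the local stepsizes.

We first obtain the exact tradeoff for deterministic methods. If the dual error is $O(R^2/k^p)$ with $p>1$, then no overload guarantee of the form $(\delta+o(1))R/k$ with $\delta<p$ is possible, even on one link. For every $p\in(1,2]$, a distributed method achieves $\delta=p$. For $p=2$ this is the method of [3], and for $p<2$ it is a regularized variant with the same communication.

A worst-case overload might occur in a single round, so we next consider averages over time or over random choices. The total overload of the method of [3] after round $D$ is at most $2R/\sqrt D$, which corresponds to $k^{-3/2}$ per round. We prove a matching lower bound, for every $D$, for all distributed methods with dual error $O(R^2/k^2)$. These methods may be randomized, know the topology, observe individual flows and exchange unlimited messages between neighboring links. Moreover, a distributed method cannot improve the exponent $3/2$ by settling for any dual error $o(R^2/k)$. The hard instances have quadratic utilities, at most two links per route and two sources per link.

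Section 2 describes the model and relates it to earlier work on small gradients. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open.

### 1.1 Notation and Basic Facts

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the componentwise positive part. For a positive diagonal matrix $W$, we let $\|y\|_W^2=\sum_lW_ly_l^2$. The relation $a_k\sim b_k$ means that $a_k/b_k\to1$. A convex function $f:\mathbb R^m\to\mathbb R$ with a $1$-Lipschitz gradient satisfies, for all $y,z$ (see [14, Theorem 2.1.5]),

$$\tfrac12\|\nabla f(y)-\nabla f(z)\|^2\le f(y)-f(z)-\langle\nabla f(z),y-z\rangle\le\tfrac12\|y-z\|^2.\tag{1.1}$$

We also use the following form of Chung's lemma [5].

**Lemma 1.1.** *Let $\tau_k\sim k^{-a}$ with $0<a<1$, and let $b_k\sim bk^{-s}$ with $b>0$. If $X_k=(1-\tau_k)X_{k-1}+b_k$, then $X_k\sim bk^{a-s}$.*

*Proof.* The sequence $Y_k=k^{s-a}X_k$ satisfies $Y_k=(1-\tau_k')Y_{k-1}+\tau_k'b_k'$ for large $k$, where $\tau'_k=\tau_k+O(1/k)\sim\tau_k$ and $b'_k\to b$. Since $\sum\tau'_k=\infty$, it follows that $Y_k\to b$. □

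## 2 The NUM Problem with Posted Prices

A network has finitely many sources $i$ and links $l$. Source $i$ uses a nonempty set $\mathcal L(i)$ of links. Link $l$ has capacity $c_l>0$ and carries a nonempty set $\mathcal S(l)$ of sources. With $A$ the link-source incidence matrix, the NUM problem is

$$\max\Big\{\sum_iu_i(x_i)\ :\ Ax\le c,\quad 0\le x_i\le M_i\ \text{ for all }i\Big\},$$

where $0<M_i<\infty$.

**Assumption 1.** *Each $u_i$ is continuous, increasing and $\sigma_i$-strongly concave on $[0,M_i]$, with $\sigma_i>0$.*

An *instance* is such a problem together with an initial price vector $\lambda^0\ge0$.

### 2.1 The Dual and the Overload

Given a real price vector $\lambda$, source $i$ sends

$$x_i(\lambda)=\operatorname*{argmax}_{0\le x\le M_i}\Big\{u_i(x)-x\sum_{l\in\mathcal L(i)}\lambda_l\Big\}.$$

The dual function $q(\lambda)=\sum_iu_i(x_i(\lambda))+\lambda^T(c-Ax(\lambda))$ is convex, and $\nabla q(\lambda)=c-Ax(\lambda)$. Since $c>0$, Slater's condition holds. Hence $q^*=\min_{\lambda\ge0}q(\lambda)$ is attained and equals the optimal total utility. By [3, (3.9)], the function $y\mapsto q(W^{-1/2}y)$ has a $1$-Lipschitz gradient, where $W$ is diagonal with entries

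$$W_l=\sum_{i\in\mathcal S(l)}\frac{|\mathcal L(i)|}{\sigma_i}.$$

Let $\lambda^*$ be the dual optimal solution closest to $\lambda^0$ in the norm $\|\cdot\|_W$. We define the initial distance and the *overload vector* by

$$R=\|\lambda^0-\lambda^*\|_W,\qquad v(\lambda)=W^{-1/2}[Ax(\lambda)-c]_+.$$

### 2.2 Pricing Methods

A *pricing method* is given all the data of the instance except the functions $u_i$. In round $k=1,2,\dots$ it *posts* a real price vector $\eta^k$, observes the rates $x(\eta^k)$, and *reports* a vector $\lambda^k\ge0$. The reported vector need never be posted. We write $v^k=v(\eta^k)$. A randomized method also uses a random seed that all links share. The rules of a method are arbitrary measurable functions.

Two links are *neighbors* if some source uses both. A method is *distributed* if each link acts only on its own knowledge, as follows. Initially the link knows the given data and the seed. In each round it posts its price and sends arbitrary messages to its neighbors. It then receives their messages, observes the rates of its own sources, and reports its component of $\lambda^k$. Induction on $k$ gives the following property.

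**(L)** What a link knows after round $k$ depends on the utilities only through the sources that use a link within distance $k-1$ of it.

For a method and a set $I$ of rounds, let $\gamma_k$ and $\varepsilon(I)$ be the smallest constants such that, on every instance,

$$\mathbb E\,[q(\lambda^k)-q^*]\le\gamma_kR^2,\qquad \mathbb E\sum_{k\in I}\|v^k\|_\infty\le\varepsilon(I)R.\tag{2.1}$$

A constant is $+\infty$ if no finite value works. We put $\varepsilon_k=\varepsilon(\{k\})$ and call the method *admissible* if every $\varepsilon_k$ is finite. In particular, an admissible method causes no overload when $\lambda^0$ is already optimal. Our upper bounds hold even with $\|v^k\|$ in place of $\|v^k\|_\infty$.

The overload is one side of the dual gradient, so the closest earlier results concern small gradients in smooth convex minimization. A gradient of order $1/k^2$ can be reached at a final iterate fixed in advance, by following Nesterov's method with that of Kim and Fessler [8]. Diakonikolas and Wang [6] conjectured an obstruction for methods that do not know the horizon. Vernimmen and Glineur [21] proved an $\Omega(1/k)$ bound at infinitely many horizons for the squared gradient, normalized by the initial objective gap. Related results for stepsize schedules appear in [9, 19].

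These lower bounds do not apply to (2.1), which makes no charge for idle capacity and allows only dual functions of NUM problems. We borrow from this line of work the idea of testing a long step against a function that is linear up to an unknown point and quadratic beyond it. The use of a path to delay information is also standard [1, 17].

## 3 Fast Gradient Methods with Small Overload

Both methods in this section have the following form, in which a link needs only its own total load.

> **Weighted Fast Gradient Scheme**
>
> **Input:** sequences $\mu_k\ge0$ and $\beta_k$.
>
> **Step 0.** Set $\eta^1=\lambda^0$.
>
> **Step k.** ($k\ge1$) Each link $l$ posts $\eta_l^k$ and computes
> $$\lambda_l^k=\frac1{1+\mu_k}\Big[\eta_l^k+\mu_k\lambda_l^0+\frac1{W_l}\Big(\sum_{i\in\mathcal S(l)}x_i(\eta^k)-c_l\Big)\Big]_+,$$
> $$\eta_l^{k+1}=\lambda_l^k+\beta_{k+1}(\lambda_l^k-\lambda_l^{k-1}).$$

In the proofs of this section we use the coordinates $W^{1/2}\lambda$. This change preserves the nonnegative orthant. We may thus assume that $W$ is the identity, that $q$ satisfies (1.1), and that $v^k=[-g^k]_+$, where $g^k=\nabla q(\eta^k)$. Define

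$$\ell_k(z)=q(\eta^k)+\langle g^k,z-\eta^k\rangle,\qquad \varphi_k=\ell_k(\lambda^k)+\tfrac12\|\lambda^k-\eta^k\|^2,\qquad\rho(z)=\tfrac12\|z-\lambda^0\|^2.$$

By (1.1), we have $\ell_k\le q$ and $\varphi_k\ge q(\lambda^k)$.

**Lemma 3.1.** *The scheme has the following properties.*

*(a) For all $z\ge0$,*
$$\varphi_k+\mu_k\rho(\lambda^k)+\tfrac12\|z-\lambda^k\|^2\le\ell_k(z)+\mu_k\rho(z)+\tfrac12\|z-\eta^k\|^2.$$

*(b) For $k\ge2$, we have $\ell_k(\lambda^{k-1})\le\varphi_{k-1}-\frac12r_k^2$, where*
$$r_k=\big[\|v^k\|-\mu_{k-1}\|\lambda^{k-1}-\lambda^0\|\big]_+.$$

*(c) $\ell_k(\lambda^*)\le q^*-\frac12\|v^k\|^2$.*

*Proof.* (a) The right-hand side is $1$-strongly convex in $z$, and $\lambda^k$ minimizes it over $z\ge0$.

(b) Let $G=\eta^{k-1}-\lambda^{k-1}$. By (1.1),

$$\begin{aligned}\varphi_{k-1}-\ell_k(\lambda^{k-1})&=q(\eta^{k-1})-\ell_k(\eta^{k-1})+\langle g^k-g^{k-1},G\rangle+\tfrac12\|G\|^2\\&\ge\tfrac12\|g^k-g^{k-1}+G\|^2.\end{aligned}$$

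The optimality condition for $\lambda^{k-1}$ gives $g^{k-1}-G+\mu_{k-1}(\lambda^{k-1}-\lambda^0)\ge0$. Therefore, componentwise,

$$g^k-g^{k-1}+G\le g^k+\mu_{k-1}(\lambda^{k-1}-\lambda^0).$$

The negative part of the right-hand side has norm at least $r_k$, and hence so does the negative part of the left-hand side.

(c) By (1.1), $q^*-\ell_k(\lambda^*)\ge\frac12\|g^k-\nabla q(\lambda^*)\|^2$. The claim follows because $\nabla q(\lambda^*)\ge0$. □

### 3.1 The Method of Beck, Nedić, Ozdaglar and Teboulle

The method (3.10)–(3.12) of [3] is the scheme with $\mu_k=0$ and $\beta_{k+1}=(t_k-1)/t_{k+1}$. Here $t_1=1$ and $t_{k+1}$ is the positive root of $t^2-t=t_k^2$, so that $t_k\ge(k+1)/2$.

Summability of $k^2\|\nabla f\|^2$ along Nesterov's method is known for unconstrained problems [18, 6]. A proximal version is given in [10] for stepsizes strictly below the inverse Lipschitz constant. The next theorem adapts this fact to the overload, with projections and the full stepsize.

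**Theorem 3.1.** *For the method of [3] and every $K\ge1$,*

$$2t_K^2\big(q(\lambda^K)-q^*\big)+\sum_{k=1}^Kt_k^2\|v^k\|^2\le R^2.\tag{3.1}$$

*Consequently, $\gamma_k\le2/(k+1)^2$, $\|v^k\|\le 2R/(k+1)$, and $\sum_{k\ge D}\|v^k\|\le2R/\sqrt D$ for every $D\ge1$.*

*Proof.* Let $z^0=\lambda^0$ and $z^k=\lambda^{k-1}+t_k(\lambda^k-\lambda^{k-1})$. Apply Lemma 3.1(a) with $z=(1-1/t_k)\lambda^{k-1}+\lambda^*/t_k$. For this choice,

$$t_k(z-\lambda^k)=\lambda^*-z^k,\qquad t_k(z-\eta^k)=\lambda^*-z^{k-1}.$$

Bounding $\ell_k(z)$ by parts (b) and (c) and multiplying by $2t_k^2$, we obtain

$$2t_k^2(\varphi_k-q^*)+\|\lambda^*-z^k\|^2+t_k^2\|v^k\|^2\le2t_{k-1}^2(\varphi_{k-1}-q^*)+\|\lambda^*-z^{k-1}\|^2,$$

where the first term on the right is absent for $k=1$. Summation gives (3.1). The last assertion follows from the Cauchy–Schwarz inequality and $\sum_{k\ge D}t_k^{-2}\le4/D$. □

A random change of speed turns the bound on the sum into a bound for each round.

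**Corollary 3.1.** *There is a randomized distributed method with $\gamma_k\le8/k^2$ and $\varepsilon_k\le6k^{-3/2}$ for all $k\ge1$.*

*Proof.* Let the seed $U$ be uniform on $[\frac12,1]$. In round $k$, perform step $\lceil Uk\rceil$ of the method of [3], repeating the posted and reported prices if this index has not changed. The index is at least $k/2$, which gives the bound on $\gamma_k$. It takes each value with probability at most $2/k$. By Theorem 3.1, the expected overload is at most $(2/k)\cdot2R/\sqrt{k/2}$. □

### 3.2 A Regularized Method

Fix $1<p<2$, and set

$$\tau_k=(k+k_0)^{-p/2},\qquad\mu_k=\frac{\tau_k^2}{1-\tau_k},\qquad\beta_k=(1-\tau_k)(1-\tau_{k-1})\frac{\tau_{k-1}}{\tau_k}.\tag{3.2}$$

The analysis also uses

$$\delta_k=\mu_{k-1}-\mu_k>0,\qquad\kappa_k=(1-\tau_{k-1})^2\Big(1-(1-\tau_k)\frac{\tau_{k-1}^2}{\tau_k^2}\Big).$$

We have $\delta_k\sim pk^{-p-1}$. Since $\tau_{k-1}^2/\tau_k^2=1+O(1/k)$ and $p<2$, we also have $\kappa_k\sim k^{-p/2}$. As $\kappa_k$ depends only on $p$ and $k+k_0$, we can fix $k_0=k_0(p)\ge1$ so that $\kappa_k>0$ for all $k\ge2$.

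Vanishing quadratic regularization, with damping proportional to its square root, has been studied in continuous time in [2]. What we need is the sharp constant in the overload. To obtain it we use the last iterate as the comparison point, an idea taken from the analysis of small gradients in [8, 6].

**Theorem 3.2.** *For $1<p<2$, the scheme with the parameters (3.2) is admissible and satisfies*

$$q(\lambda^k)-q^*\le\big(\tfrac12+o(1)\big)\frac{R^2}{k^p},\qquad\|v^k\|\le\big(p+o(1)\big)\frac Rk,$$

*where the $o(1)$ terms depend only on $p$ and $k$.*

*Proof.* All constants below depend only on $p$. Put $d^k=\lambda^k-\lambda^{k-1}$, and for $w\ge0$ define

$$E_k(w)=\varphi_k-q(w)+\mu_k\big(\rho(\lambda^k)-\rho(w)\big)+\tfrac12\|\tau_k(w-\lambda^k)-(1-\tau_k)d^k\|^2.$$

*Step 1: a recursion.* We claim that, for $k\ge2$,

$$E_k(w)\le(1-\tau_k)\Big[E_{k-1}(w)+\delta_k\big(\rho(w)-\rho(\lambda^{k-1})\big)-\tfrac12\kappa_k\|d^{k-1}\|^2-\tfrac12r_k^2\Big].\tag{3.3}$$

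Write $\tau=\tau_k$, $\bar\tau=\tau_{k-1}$, $e=w-\lambda^{k-1}$ and $d=d^{k-1}$. Apply Lemma 3.1(a) with $z=(1-\tau)\lambda^{k-1}+\tau w$. Then $z-\lambda^k=\tau(w-\lambda^k)-(1-\tau)d^k$ and $z-\eta^k=\tau e-\beta_kd$. By Lemma 3.1(b) and the identity $\mu_k(1-\tau)=\tau^2$,

$$\begin{aligned}\ell_k(z)&\le(1-\tau)\big(\varphi_{k-1}-\tfrac12r_k^2\big)+\tau q(w),\\ \mu_k\rho(z)&=(1-\tau)\mu_k\rho(\lambda^{k-1})+\tau\mu_k\rho(w)-\tfrac12\tau^3\|e\|^2.\end{aligned}$$

After subtracting $q(w)+\mu_k\rho(w)$ from both sides of Lemma 3.1(a), we see that (3.3) follows from

$$\|\tau e-\beta_kd\|^2-\tau^3\|e\|^2\le(1-\tau)\big(\|\bar\tau e-(1-\bar\tau)d\|^2-\kappa_k\|d\|^2\big).$$

Here the coefficients of $\langle e,d\rangle$ and of $\|d\|^2$ agree on the two sides, by the definitions of $\beta_k$ and $\kappa_k$. The coefficients of $\|e\|^2$ are $(1-\tau)\tau^2\le(1-\tau)\bar\tau^2$. This proves (3.3).

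For $k=1$, Lemma 3.1(a) with $z=\lambda^*$ gives $\|\lambda^*-\lambda^1\|^2\le(1+\mu_1)R^2$, so $\|d^1\|=O(R)$. The same lemma with $z=w$ then gives

$$E_1(w)\le\rho(w)+\tfrac12\|\tau_1(w-\lambda^0)-d^1\|^2\le C\big(R^2+\rho(w)\big).\tag{3.4}$$

*Step 2: comparison with $\lambda^*$.* Since $\rho(\lambda^*)=R^2/2$, relations (3.3) and (3.4) imply $E_k(\lambda^*)\le X_kR^2$, where $X_1=2C$ and $X_k=(1-\tau_k)(X_{k-1}+\delta_k/2)$. By Lemma 1.1, $X_k=O(k^{-1-p/2})=o(\mu_k)$. The definition of $E_k$ now yields

$$q(\lambda^k)-q^*+\mu_k\rho(\lambda^k)\le\big(\tfrac12\mu_k+X_k\big)R^2.$$

This proves the bound on the dual error. It also shows that

$$\|\lambda^k-\lambda^0\|\le s_kR,\qquad\text{where }\ s_k=\sup_{j\ge k}\sqrt{1+2X_j/\mu_j}\ \downarrow\ 1.$$

*Step 3: comparison with the last iterate.* Fix $K\ge2$ and take $w=\lambda^K$. Since $\varphi_K\ge q(\lambda^K)$,

$$E_K(\lambda^K)\ge\tfrac12(1-\tau_K)^2\|d^K\|^2\ge\tfrac12\kappa_{K+1}\|d^K\|^2.$$

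For $2\le k\le K$, Step 2 gives

$$\rho(\lambda^K)-\rho(\lambda^{k-1})\le s_{k-1}R\,\|\lambda^K-\lambda^{k-1}\|\le s_{k-1}R\sum_{j=k}^K\|d^j\|.$$

Let $P_k=\prod_{j=k}^K(1-\tau_j)$, with $P_{K+1}=1$. Define $B_1=0$ and $B_j=(1-\tau_j)(B_{j-1}+\delta_js_{j-1})$, so that $\sum_{k=2}^jP_k\delta_ks_{k-1}=P_{j+1}B_j$. We iterate (3.3), insert the last two displays and exchange the order of summation. Discarding the nonpositive terms that contain $d^1$ or $r_k$ with $k<K$, we obtain

$$\begin{aligned}(1-\tau_K)r_K^2&\le2P_2E_1(\lambda^K)+\sum_{j=2}^KP_{j+1}\big(2B_jR\|d^j\|-\kappa_{j+1}\|d^j\|^2\big)\\&\le2P_2E_1(\lambda^K)+S_KR^2,\end{aligned}\tag{3.5}$$

where $S_K=\sum_{j=2}^KP_{j+1}B_j^2/\kappa_{j+1}$.

Lemma 1.1 gives $B_K\sim pK^{-1-p/2}$. Since $S_K=(1-\tau_K)S_{K-1}+B_K^2/\kappa_{K+1}$, a second application gives $S_K\sim p^2/K^2$. By (3.4) and Step 2, $E_1(\lambda^K)$ is at most a constant times $R^2$, while $P_2$ decays faster than every power of $K$. Hence $r_K\le(p+o(1))R/K$. Finally,

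$$\|v^K\|\le r_K+\mu_{K-1}s_{K-1}R,$$

and $\mu_{K-1}=o(1/K)$ because $p>1$.

These bounds are finite multiples of $R$ for every $K\ge2$, and $\|v^1\|\le\|g^1-\nabla q(\lambda^*)\|\le R$. The method is therefore admissible. □

## 4 Lower Bounds

Our examples use sources that stay silent until the price falls below a private level. A *threshold source* with threshold $\theta\in[0,2]$ uses one link and has $\sigma_i=M_i=1$ and

$$u_i(x)=(4-\theta)x-\tfrac12x^2.$$

If its link has price $4-y$, we call $y$ the *discount*. The source then sends $\min\{1,[y-\theta]_+\}$. In the examples, every link has initial price $4$. We first show that a method with a small dual error has to locate the thresholds.

**Lemma 4.1.** *Suppose that an instance contains threshold sources with thresholds $\theta_1,\dots,\theta_n$, each having optimal rate $h\in(0,\frac12]$. If $\lambda\ge0$ offers them the discounts $y_1,\dots,y_n$, then*

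$$q(\lambda)-q^*\ge h\sum_{j=1}^n\big(|y_j-\theta_j|-2h\big).$$

*Proof.* The value $q(\lambda)$ is the maximum of the Lagrangian $\sum_iu_i(x_i)+\lambda^T(c-Ax)$ over the allowed rates. At the optimal allocation, the Lagrangian is at least $q^*$. Changing the rate of the $j$th threshold source from $h$ to $x$ adds $(y_j-\theta_j)(x-h)-\frac12(x^2-h^2)$. Choose $x=0$ if $y_j\le\theta_j$, and $x=2h$ otherwise. □

### 4.1 Deterministic Methods

**Theorem 4.1.** *Consider an admissible deterministic method, not necessarily distributed. Let $H_0=1$ and $H_k=(1+\varepsilon_k)H_{k-1}+1$. Then, for every $K\ge1$,*

$$\gamma_K\ge\frac1{160H_K}.\tag{4.1}$$

*In particular, if $\gamma_k=O(k^{-p})$ with $p>1$, then $\limsup_kk\varepsilon_k\ge p$.*

*Proof.* Take one link of capacity $h=1/(8H_K)$, carrying one threshold source. Then $W=1$, the optimal rate is $h$, and $R=\theta+h$. Let $y_1,y_2,\dots$ be the discounts posted when $\theta=2$, and let $f_k=\max\{0,y_1,\dots,y_k\}$.

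We show by induction that $f_k+h\le hH_k$ for $0\le k\le K$. This is clear for $k=0$. Suppose that it holds for $k-1$. On the instance with $\theta=f_{k-1}$, the source is silent in the first $k-1$ rounds, as it is when $\theta=2$. The method therefore posts the discount $y_k$ on this instance too, and its overload guarantee gives

$$\min\{1,y_k-f_{k-1}\}\le h+\varepsilon_k(f_{k-1}+h)\le h(H_k-H_{k-1})<1.$$

Thus $y_k+h\le hH_k$, which completes the induction.

It follows that $f_K<1$, so the method makes the same report in round $K$ for $\theta=1$ and for $\theta=2$. The reported discount is at distance at least $\frac12$ from one of these thresholds. On that instance, the dual error is at least $h(\frac12-2h)\ge h/4$ by Lemma 4.1, and $R^2\le5$. This proves (4.1).

Suppose now that $\limsup k\varepsilon_k<p$. Choose $\delta\in(1,p)$ such that $\varepsilon_k\le\delta/k$ for large $k$. Since $1+\delta/k\le(1+1/k)^\delta$, for such $k$ we have

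$$\frac{H_k}{(k+1)^\delta}\le\frac{H_{k-1}}{k^\delta}+\frac1{(k+1)^\delta}.$$

Hence $H_K=O(K^\delta)$, and (4.1) excludes $\gamma_K=O(K^{-p})$. □

Combining Theorems 3.1, 3.2 and 4.1, we obtain the exact tradeoff.

**Corollary 4.1.** *Let $1<p\le2$. Over all admissible deterministic methods with $\gamma_k=O(k^{-p})$,*

$$\min\ \limsup_{k\to\infty}\,k\varepsilon_k=p.$$

*The minimum is attained by a distributed method, which for $p=2$ is the method of [3].*

The proof of Theorem 4.1 uses only instances on which the initial price causes no overload. If a deterministic method never overloads the link on these instances, the same proof gives $\gamma_K\ge1/(160(K+1))$. Thus, for deterministic methods and in terms of the dual error, the acceleration asked about in [20] cannot go beyond the order $1/k$.

### 4.2 Randomized Distributed Methods and Time Averages

A single threshold needs to be crossed only once, so it says little about the average overload. We now use many thresholds, and we prevent the method from searching for them early.

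Let $D\ge1$ be an integer and let $0<h\le1/(64D^2)$. A *chain* has links $0,1,\dots,D$. Link $0$ has capacity $h$, and the other links have capacity $2h$. Its sources are as follows.

- A threshold source with $\theta\in[1,2]$ uses link $0$.
- For $1\le l\le D$, *relay* $l$ uses links $l-1$ and $l$ and has marginal utility $8-D(x-h)$.
- A *switch* uses link $D$. Its marginal utility is $4-D(x-h)$ if the chain is *idle*, and $4-3(-1)^D-D(x-h)$ if the chain is *active*.

The relays and the switch have $\sigma_i=D$, $M_i=2h$ and $u_i(0)=0$. Assumption 1 holds. The data given to a method depend neither on $\theta$ nor on whether the chain is active.

**Lemma 4.2.** *In a chain, link $0$ has weight $W_0\le3$. If the chain is idle, then $R=0$. If it is active, then $R\le6$ and the threshold source has optimal rate $h$.*

*Proof.* We have $W_0=1+2/D$, $W_D=3/D$, and $W_l=4/D$ for $0<l<D$. Hence $\sum_lW_l\le6$.

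In an idle chain at the initial prices, the threshold source is silent and every other source sends $h$. Every link is exactly full, so these prices are optimal.

In an active chain, give link $l$ the price $4-(-1)^l(\theta+h+lDh)$. These prices differ from $4$ by at most $2+\frac1{32}$. The threshold source sends $h$. Relay $l$ faces the route price $8-(-1)^lDh$ and sends $(1+(-1)^l)h$. If $D$ is even, the price of link $D$ exceeds $1+Dh$, and the switch sends $0$. If $D$ is odd, that price is below $7-Dh$, and the switch sends $2h$. Again every link is exactly full, so the prices are optimal and $R^2\le6(2+\frac1{32})^2<36$. □

**Theorem 4.2.** *Consider an admissible distributed method, possibly randomized. Let $1\le D<K$ be integers such that*

$$\gamma_K\le\frac{10^{-5}}{\max\{K,D^2\}}.\tag{4.2}$$

*Then every partition $\mathcal P$ of $\{D+1,\dots,K\}$ satisfies*

$$\sum_{I\in\mathcal P}\big(|I|\,\varepsilon(I)^2\big)^{1/3}\ge\frac1{36}.\tag{4.3}$$

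*Proof.* Take $n=8K$ disjoint chains with $h=1/(64\max\{K,D^2\})$. Once the seed is fixed, the run on a chain depends only on the utilities in that chain.

Let $y_{j,k}$ be the discount posted in round $k$ at link $0$ of chain $j$, when that chain is active and has threshold $2$. Define

$$f_{j,k}=\min\big\{2,\max\{1,y_{j,1},\dots,y_{j,k}\}\big\},\qquad m_k=\frac1n\sum_{j=1}^n(f_{j,k}-f_{j,k-1}),$$

with $f_{j,0}=1$. These quantities depend only on the seed. The number $m_k$ measures how far the search for the thresholds advances in round $k$.

Suppose that chain $j$ is active and has a threshold $\theta_j\in[f_{j,k-1},f_{j,k})$. Its threshold source is silent before round $k$, just as with threshold $2$. The discount in round $k$ is therefore $y_{j,k}\ge f_{j,k}$. Since $f_{j,k}-\theta_j\le1$, we conclude that

$$\text{in round $k$, the load of link $0$ exceeds its capacity by at least }f_{j,k}-\theta_j-h.\tag{4.4}$$

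From now on the thresholds are independent and uniform on $[1,2]$, and independent of the seed. The guarantees (2.1) hold on each instance, so we may average them over instances.

*Step 1: the search must advance.* Make all the chains active, so that $R^2\le36n$. Fix the seed. If $f_{j,K}<2$, then the discount $\hat y_j$ reported in round $K$ is the same for all $\theta_j\in[f_{j,K},2]$. The mean of $|\hat y_j-\theta_j|$ over $\theta_j\in[1,2]$ is therefore at least $(2-f_{j,K})^2/4$. This bound is trivial if $f_{j,K}=2$.

Let $m=\sum_{k=1}^K\mathbb E\,m_k$. By Lemma 4.1 and Jensen's inequality,

$$36n\gamma_K\ge nh\Big(\frac{(1-m)^2}4-2h\Big).$$

If $m\le\frac12$, then $h\le\frac1{64}$ gives $\gamma_K\ge h/1152$, contradicting (4.2). Thus

$$\sum_{k=1}^K\mathbb E\,m_k>\tfrac12.\tag{4.5}$$

*Step 2: it barely advances in the first $D$ rounds.* If all the chains are idle, then $R=0$, and by admissibility there is almost surely no overload. By property (L), the load of link $0$ in a round $k\le D$ does not depend on the utility of the switch. Hence link $0$ of an active chain is almost surely not overloaded in these rounds either. By (4.4), the probability of such an overload is at least $\mathbb E\,[f_{j,k}-f_{j,k-1}-h]_+$. It follows that

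$$\mathbb E\,m_k\le h\qquad\text{for }k\le D.\tag{4.6}$$

*Step 3: advancing causes overload.* Let $0<N\le n$ be a real number. Make each chain active with probability $N/n$, independently of everything else, and idle otherwise. By Lemma 4.2 and Jensen's inequality, $\mathbb E\,R\le6\sqrt N$.

Let $Z_k\ge0$ be the largest excess of load over capacity in round $k$ among the $n$ links numbered $0$. Then $Z_k\le\sqrt3\,\|v^k\|_\infty$. Fix the seed and a number $s>0$. The events

$$\{\text{chain $j$ is active and }f_{j,k-1}\le\theta_j<f_{j,k}-h-s\},\qquad j=1,\dots,n,$$

are independent, and their probabilities sum to at least $N[m_k-h-s]_+$. By (4.4), each of them implies $Z_k>s$. Therefore

$$\Pr(Z_k>s\mid\text{seed})\ge1-e^{-N[m_k-h-s]_+}.$$

Integration over $s>0$ gives $\mathbb E(Z_k\mid\text{seed})\ge m_k-h-1/N$. We take expectations, sum over $k\in I$, and use $6\sqrt3<11$ to obtain

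$$\sum_{k\in I}\mathbb E\,m_k\le|I|\Big(h+\frac1N\Big)+11\,\varepsilon(I)\sqrt N.$$

The left-hand side does not depend on $N$, so we may choose $N$ separately for each $I$. Take $N=\min\{n,(|I|/\varepsilon(I))^{2/3}\}$, with $N=n$ if $\varepsilon(I)=0$. This yields

$$\sum_{k\in I}\mathbb E\,m_k\le|I|\Big(h+\frac1n\Big)+12\big(|I|\,\varepsilon(I)^2\big)^{1/3}.\tag{4.7}$$

Finally, $K(h+1/n)\le\frac1{64}+\frac18<\frac16$. Combining (4.5), (4.6) and (4.7), we get

$$\frac12<\frac16+12\sum_{I\in\mathcal P}\big(|I|\,\varepsilon(I)^2\big)^{1/3},$$

which proves (4.3). □

**Corollary 4.2.** *Consider an admissible distributed method, possibly randomized.*

*(a) Suppose that $\gamma_k\le B/k^2$ for all $k$, where $B\ge1$. Then, for every integer $D\ge1$ and $K=\lceil10^5B\rceil D$,*

$$\varepsilon(\{D+1,\dots,K\})\ge\frac1{216\sqrt K}.$$

*In particular, $\limsup_kk^{3/2}\varepsilon_k>0$.*

*(b) Suppose only that $\gamma_k=o(1/k)$. Then $\sum_k\varepsilon_k^{2/3}=\infty$. Moreover, the average $\varepsilon(\{k+1,\dots,2k\})/k$ is not $O(k^{-b})$ for any $b>3/2$.*

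*Proof.* (a) Condition (4.2) holds for these $D$ and $K$. Apply (4.3) to the partition with one part. Since $\varepsilon(I)\le\sum_{k\in I}\varepsilon_k$, some $k\in(D,K]$ has $\varepsilon_k\ge K^{-3/2}/216$. The last assertion follows because $K/D$ is fixed.

(b) For each $D$, condition (4.2) holds when $K$ is large enough. The partition into single rounds shows that every tail of $\sum_k\varepsilon_k^{2/3}$ is at least $1/36$.

Next, cut $\{D+1,\dots,K\}$ at $2D,4D,8D,\dots$. If the average were $O(k^{-b})$ with $b>3/2$, the left-hand side of (4.3) would be

$$O\Big(\sum_{j\ge0}(2^jD)^{1-2b/3}\Big),$$

uniformly in $K$. This tends to $0$ as $D\to\infty$, a contradiction. □

Part (a) matches the bound $2R/\sqrt D$ of Theorem 3.1 and the bound of Corollary 3.1 up to constant factors. Its window bound uses only the dual guarantee in round $K$, so it also applies to a method designed for that particular horizon.

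**Remark.** The small capacities in the examples are not essential. We may add $1$ to each capacity and give each link a further one-link source with $M_i=1$, a very large $\sigma_i$, and marginal utility at least $8$ on $[0,1]$. This source sends $1$ whenever its price is at most $8$. That range includes the initial prices, the optimal prices, and all prices at which we bounded an overload from below. The weights change by an arbitrarily small amount, so the conclusions of Corollaries 4.1 and 4.2 persist on instances in which no source can exceed a capacity by itself.

## 5 Conclusion

We have studied the overload caused by posted prices, under guarantees that scale with the initial distance $R$. Among deterministic methods with dual error $O(R^2/k^p)$, $1<p\le2$, the best bound is $(p+o(1))R/k$. Among distributed methods with dual error $O(R^2/k^2)$, the best order of the largest overload, averaged over time or over the seed, is $R/k^{3/2}$. The unmodified method of [3] attains both the worst-case bound for $p=2$ and the time-averaged bound.

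Three questions remain open. The most overloaded link in Theorem 4.2 may change from round to round, so the theorem does not determine the best average overload of one fixed link. Its proof uses locality, and we do not know whether a central coordinator can improve the exponent $3/2$. Finally, our lower bounds do not cover the weaker guarantees in which $R$ is replaced by an upper bound known in advance.
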